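# A Short Proof of Variable Selection Consistency for the Spike-and-Slab Group Lasso in Non-Gaussian Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of model selection consistency for Bayesian generalized additive models (GAMs) under the spike-and-slab group lasso prior, the main result of Bai (2021). It covers exponential dispersion families with canonical or non-canonical links, and uses nothing deeper than the inequalities of Jensen and Hoeffding. The theorem is false as originally stated, as two counterexamples in logistic regression show. Our version amends the two hypotheses responsible. The identifiability condition needs a large constant. The requirement $\log p\gtrsim d\log n$ needs an explicit constant, unless the true model has small leverages.

*Keywords and phrases:* generalized additive model, model selection consistency, posterior contraction, spike-and-slab group lasso

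## 1 Introduction

### 1.1 Variable Selection in Generalized Additive Models

A GAM describes independent responses $y_1,\dots,y_n$ through a sum of univariate covariate effects. For $t\in\mathbb R$, let $Q_t$ be the law whose density, with respect to a fixed measure, is

$$q_t(y)=\exp\left\{\frac{y\,\xi(t)-b(\xi(t))}{\tau}\right\},\qquad \xi=(g\circ b')^{-1}. \tag{1.1}$$

Here $\tau$ is a known dispersion, $b$ is the cumulant function on an open interval $\Theta$, with $b''>0$, and $g$ is the link. Given fixed covariates $x_i\in[0,1]^p$, the model is

$$y_i\sim Q_{\eta_i},\qquad \eta_i=\mu+\sum_{j=1}^p f_j(x_{ij}). \tag{1.2}$$

Logistic, probit, Poisson, negative binomial and gamma regression all have this form. The task is to identify the nonzero $f_j$ when $p\gg n$.

Bai [1] treats this problem with the spike-and-slab group lasso (SSGL) prior of Bai et al. [2]. The main theorem [1, Theorem 3] asserts that the posterior probability of the true model tends to one. Its proof establishes contraction through sieves, entropy bounds and the Hellinger tests of Ghosal and van der Vaart [6], importing prior estimates from earlier papers. It then checks the conditions of a general selection theorem of Yang and Pati [12].

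We know of no other proof for this prior and model. The closest later results concern generalized linear models with a point-mass spike. Lee et al. [8] use Laplace approximation for a fractional posterior with a data-dependent prior. Li and Lu [9] treat ordinary posteriors and non-canonical links, using quadratic bounds on a concave log-likelihood and sparse eigenvalue conditions.

Our proof needs no sieve for the coefficients, no abstract test, no approximation of marginal likelihoods and no general selection theorem. It rests on two devices.

a) **Shrinking a set towards the truth.** One change of variables compares the slab mass of any set with that of a ball around the truth. This gives both prior concentration and the bound on overfitted models, without evaluating a normalizing constant.

b) **Clipping.** We clip the error in each $\eta_i$ to $[-1,1]$ and reduce each response to one bit. A single Hoeffding test then serves every family and link, however large the coefficients are.

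Several ingredients are borrowed. The combination of a test with an evidence lower bound is due to Schwartz [11] and Ghosal et al. [4]. Excluding large models through ratios of prior masses appears in [5, 12]. Comparing spike and slab at their crossing point comes from [10, 2]. Baraud and Chen [3] control exponential family regression through a combinatorial dimension that survives monotone transformations, and our count of clipped vectors is an elementary instance of that idea. Dilation arguments are standard for log-concave measures.

The theorem in [1] cannot be proved verbatim, because it is false. We prove its conclusion, for the same prior and every $c>2$, after two amendments, and we show that neither amendment can simply be omitted.

Section 2 describes the prior. Section 3 states the theorems, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the appendices.

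### 1.2 Notation and Preliminaries

The letter $C$ denotes a constant that does not depend on $n$ and may change between occurrences. We write $a_n\lesssim b_n$ for $a_n\le Cb_n$, and $a_n\asymp b_n$ when this holds in both directions. Inequalities are asserted for all large $n$. For a matrix, $\|\cdot\|_2$ is the operator norm.

For $\eta\in\mathbb R^n$, let $\mathbb P_\eta=\bigotimes_i Q_{\eta_i}$. Define

$$H^2(t,t')=\int\big(\sqrt{q_t}-\sqrt{q_{t'}}\big)^2,\qquad H_n^2(\eta,\eta')=\frac1n\sum_{i=1}^n H^2(\eta_i,\eta_i').$$

Recall that $H^2$ is at most $2$ and at most the Kullback–Leibler divergence.

We use Hoeffding's inequality [7] in the following form. If $\zeta_1,\dots,\zeta_n$ are independent with values in $[0,1]$ and $Y=\sum_i u_i\zeta_i$, then for $x>0$ each of the events $Y-\mathbb EY\ge x$ and $Y-\mathbb EY\le -x$ has probability at most $\exp(-2x^2/\|u\|_2^2)$.

## 2 Sparse Bayesian GAMs

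Expand each $f_j$ in $d$ basis functions, and let $X_j$ be the $n\times d$ matrix of their values at the design points, with centered columns. The vector of predictors is

$$\eta=\mu 1_n+\sum_{j=1}^p X_j\beta_j,\qquad \beta_j\in\mathbb R^d. \tag{2.1}$$

For $J\subseteq\{1,\dots,p\}$, let $\mathcal V_J$ be the span of $1_n$ and the columns of $X_j$, $j\in J$.

Let $\Psi(u\mid\lambda)\propto e^{-\lambda\|u\|_2}$ be a probability density on $\mathbb R^d$. The prior $\Pi$ is that of [1, Theorem 3]. The intercept $\mu$ has a fixed Gaussian law with variance $\sigma^2$, independent of the other parameters. Given $\kappa$, the $\beta_j$ are independent with density

$$\pi(\beta_j\mid\kappa)=(1-\kappa)\Psi(\beta_j\mid\lambda_0)+\kappa\Psi(\beta_j\mid\lambda_1), \tag{2.2}$$

where

$$\kappa\sim\mathrm{Beta}(1,p^c),\quad c>2,\qquad \lambda_0=\frac{1-\kappa}{\kappa},\qquad \lambda_1\asymp\frac1n. \tag{2.3}$$

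The selected model is

$$S=\{j:\|\beta_j\|_2>\omega_d\},\qquad \omega_d=\frac1{\lambda_0-\lambda_1}\log\left[\frac{1-\kappa}{\kappa}\,\frac{\lambda_0^d}{\lambda_1^d}\right]. \tag{2.4}$$

When $\lambda_0>\lambda_1$, we have $j\in S$ exactly when the second term of (2.2) exceeds the first.

## 3 Asymptotic Theory

### 3.1 Posterior Contraction Rates

Let the true additive function $f_0$ have smoothness $\alpha\in\mathbb N$ and active set $S_0$ of size $s_0\ge1$. Write its values at the design points as

$$\eta_0=\mu_01_n+\sum_{j\in S_0}X_j\beta_{0j}+\delta_0, \tag{3.1}$$

where $\delta_0$ is the approximation error. Probability and expectation under $\eta_0$ are denoted by $\mathbb P_0$ and $\mathbb E_0$.

**Condition 1.** $\max_j\|X_j\|_2\le n$.

**Condition 2.** $\|\delta_0\|_2^2\lesssim s_0nd^{-2\alpha}$.

**Condition 3.** The function $\xi$ has a continuous positive derivative, and $\|\eta_0\|_\infty$, $\|\delta_0\|_\infty$, $|\mu_0|$ and $\|\beta_0\|_\infty$ are at most a constant $B$.

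Condition 1 is weaker than its counterpart $\max_j\|X_j\|_2^2\asymp n/d$ in [1], and Condition 2 is unchanged. The third condition of [1] bounds $b''$ above and below on compact sets, which is automatic here. In its place we record the regularity that [1] takes for granted in the proofs of its Lemma C.1 and Theorem 2.

Let $\mathcal H_n$ be any class of truths with $s_0$ active covariates that satisfy these conditions with common constants. Put

$$\epsilon_n^2=\frac{s_0\log p}{n}+s_0n^{-2\alpha/(2\alpha+1)}.$$

On the way to selection, we recover the Hellinger rate of [1, Theorem 1].

**Theorem 1.** *Assume Conditions 1–3, $s_0\log p=o(n)$, $d\log n=O(\log p)$ and $d\asymp n^{1/(2\alpha+1)}$. Under the prior of Section 2, there are constants $K$ and $M_1$ such that*

$$\sup_{f_0\in\mathcal H_n}\mathbb E_0\,\Pi\big(|S|>Ks_0\ \text{ or }\ H_n^2(\eta,\eta_0)>M_1\epsilon_n^2\ \big|\ y\big)\to0.$$

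*Proof.* Appendix A.1.

### 3.2 Model Selection Consistency

Let $U=[1_n,(X_j)_{j\in S_0}]$ be the design matrix of the true model, which has $D=s_0d+1$ columns. Let $\ell_n$ be an upper bound on its leverages, that is, on the diagonal entries of the orthogonal projection onto $\mathcal V_{S_0}$.

**Condition 4.** $H_n^2(\eta,\eta_0)>M\epsilon_n^2$ whenever $\eta\in\mathcal V_J$, $J\not\supseteq S_0$ and $|J|\le Ks_0$.

**Condition 5.** Either (i) $\log p\ge 4D\log n$, or (ii) $\ell_n\,d\log n\to0$.

These are the two amendments. In [1], Condition 4 is imposed with $M=1$ and for models $J$ of every size. We need a larger constant, but only for models of bounded size.

Condition 5(i) is the hypothesis $d\log n=O(\log p)$ with its constant specified, and it places no restriction on the design. It holds whenever $s_0=O(1)$ and $d\log n=o(\log p)$.

Condition 5(ii) allows any constant and holds in the usual B-spline setting. Indeed, suppose that the rows of $(X_j)_{j\in S_0}$ have bounded Euclidean norm and that the nonzero eigenvalues of its Gram matrix are $\gtrsim n/d$. Then $\ell_n\lesssim d/n$, and $d^2\log n/n\to0$ because $\alpha\ge1$.

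**Theorem 2.** *Assume Conditions 1–3, $\log p=o(n)$, $1\le s_0=O(1)$, $d\log n=O(\log p)$ and $d\asymp n^{1/(2\alpha+1)}$. Let $K$ and $M_1$ be as in Theorem 1, and suppose that Conditions 4 and 5 hold throughout $\mathcal H_n$ with $M=2M_1$. Then, under the prior of Section 2,*

$$\inf_{f_0\in\mathcal H_n}\mathbb E_0\,\Pi(S=S_0\mid y)\to1.$$

*Proof.* Appendix A.2.

**Remark 1.** The display in [1, Theorem 3] has a supremum in place of our infimum. The accompanying text and proof claim consistency at each truth satisfying the conditions, and we read the theorem in that way. The conclusion of Theorem 2 implies both forms.

## 4 Counterexamples in Logistic Regression

Fix $\alpha\in\mathbb N$ and $c>2$. Take $\lambda_1=1/n$, $\mu\sim N(0,1)$ and $d=\lceil n^{1/(2\alpha+1)}\rceil$, and put $r=d-1$ and $a=d^{-1/2}$.

The truth is $f_0(x)=f_{01}(x_1)$, so $S_0=\{1\}$. Here $f_{01}$ is a fixed smooth function with integral zero and $|f_{01}|\le1/2$, which vanishes on $[0,1/4]$ and equals $x-1/2$ near $1/2$.

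Let $n$ be even, and group the observations in consecutive pairs. Call the first $r$ pairs *special* and the others *ordinary*.

* The first covariate takes $2r$ distinct values in $[0,1/4]$ on the special observations. On each ordinary pair it takes the values $1/2\pm a$. Thus $\eta_0=(0,\dots,0,a,-a,\dots,a,-a)'$.
* The columns of $X_1$ are $e_{2l-1}-e_{2l}$ for $l=1,\dots,r$, followed by $\eta_0$. The $e_i$ are the coordinate vectors.
* Each covariate $j\ge2$ is constant on the ordinary observations. The first column of $X_j$ equals $u-\bar u1_{2r}$ on the special observations, for some $u\in\{0,1\}^{2r}$ with mean $\bar u$. All other entries of $X_j$ are zero. Every $u$ occurs for some $j$, which is possible when $p>4^r$.

These matrices have centered columns, and interpolation realizes them by smooth basis functions. We have $\max_j\|X_j\|_2^2=(n-2r)/d$, $\mu_0=0$, $\beta_{01}=(0,\dots,0,1)'$ and $\delta_0=0$.

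**Proposition 1.** *In each case below, the hypotheses of [1, Theorem 3] hold, and yet $\mathbb E_0\Pi(S=S_0\mid y)\to0$.*

*(a) $\log p\sim n/(Ad)$, where $1\le M<c/2$ and $16M<A<8c$. Here Condition 4 holds with the constant $M$, and Condition 5 holds.*

*(b) $\log p\sim d\log n/(10c)$. Here Condition 4 holds with every constant $M$.*

*In (b), the convergence to zero is uniform over all truths with $S_0=\{1\}$ and $\|f_0\|_\infty\le1/2$.*

*Proof.* Appendix B.

In (a), the signal is too weak to pay the prior cost $p^{-c}$ of inclusion. In (b), a noise covariate is selected because it fits the high-leverage observations perfectly. The argument against overfitting in [1] breaks at its display (C.26), where the bound $\kappa\lambda_1^d$ on a density is used as a bound on its integral. That integral is of order $\kappa$.

## 5 Conclusion

Selection consistency for the SSGL prior follows from one test and one comparison of prior masses. The test removes underfitted models. The comparison shows that an extra covariate gains at most a factor $p$ in local prior mass. There are at most $p$ such covariates and each costs $p^{-c}$, so $c>2$ suffices. We have not sought the smallest constants in Conditions 4 and 5.

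## References

[1] Bai, R. (2021). Spike-and-slab group lasso for consistent estimation and variable selection in non-Gaussian generalized additive models. arXiv:2007.07021, version dated June 8, 2021.

[2] Bai, R., Moran, G. E., Antonelli, J. L., Chen, Y., and Boland, M. R. (2022). Spike-and-slab group lassos for grouped regression and sparse generalized additive models. *Journal of the American Statistical Association*, 117:184–197.

[3] Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

[4] Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, 28:500–531.

[5] Ghosal, S., Lember, J., and van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics*, 2:63–89.

[6] Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35:192–223.

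[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

[8] Lee, J., Chae, M., and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

[9] Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

[10] Ročková, V. and George, E. I. (2018). The spike-and-slab LASSO. *Journal of the American Statistical Association*, 113:431–444.

[11] Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26.

[12] Yang, Y. and Pati, D. (2017). Bayesian model selection consistency and oracle inequality with intractable marginal likelihood. arXiv:1701.00311.

## A Proofs of Main Results

We work along an arbitrary sequence of truths in $\mathcal H_n$, with constants that do not depend on the sequence. This gives the stated uniformity. Translating the intercept and the argument of $\xi$, we may assume that $\mu$ has prior mean zero. Call a parameter event $A$ *negligible* if $\mathbb E_0\Pi(A\mid y)\to0$.

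The growth assumptions give $n=p^{o(1)}$ and $D\log n\lesssim s_0\log p=o(n)$. Since $\Pi(\kappa>x)=(1-x)^{p^c}\le e^{-xp^c}$, we have

$$\Pi(\kappa>p^{-2})\le e^{-n},\qquad \Pi(p^{-c}\le\kappa\le p^{-2})\to e^{-1},\qquad \int\kappa^k\,d\Pi\le k!\,p^{-ck}. \tag{A.1}$$

Suppose that $\kappa\le p^{-2}$. By (2.2) and the definition of $S$,

$$\pi(\beta_j\mid\kappa)\ge\kappa\Psi(\beta_j\mid\lambda_1)\ \text{ always},\qquad \pi(\beta_j\mid\kappa)\le2\kappa\Psi(\beta_j\mid\lambda_1)\ \text{ if } j\in S. \tag{A.2}$$

In particular, given $\kappa$, the events $\{j\in S\}$ are independent and have probability at most $2\kappa$. Also $\lambda_0\ge p^2-1$, so $\omega_d\le 6d(\log\lambda_0)/\lambda_0\le p^{-3/2}$. By Condition 1,

$$\sum_{j\notin S}\|X_j\beta_j\|_2\le np^{-1/2}\le 1/n. \tag{A.3}$$

### A.1 Proof of Theorem 1

Write $\gamma=(\mu,(\beta_j)_{j\in S_0})\in\mathbb R^D$, with true value $\gamma_0$. Let $\nu$ be the law of $\gamma$ when all its groups are drawn from the slab. Its density is proportional to $e^{-\varphi}$, where

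$$\varphi(\gamma)=\frac{\mu^2}{2\sigma^2}+\lambda_1\sum_{j\in S_0}\|\beta_j\|_2.$$

Define a seminorm and a ball by

$$N(\gamma)=\max\big\{\|U\gamma\|_\infty,\ \|U\gamma\|_2/\sqrt D\big\},\qquad \mathcal B=\{\gamma:N(\gamma-\gamma_0)\le1\}.$$

**Lemma A.1** (shrinking). *If a closed set $A\subseteq\mathbb R^D$ has $N$-diameter at most $R$, where $R\ge4$, then $\nu(A)\le(CR)^D\nu(\mathcal B)$. Moreover, $\nu(\mathcal B)\ge n^{-4D}$.*

*Proof.* Assume that $A$ is nonempty, and let $\gamma_1$ minimize $\varphi$ on $A$. The map $\Phi(\gamma)=\gamma_0+(\gamma-\gamma_1)/R$ sends $A$ into $\mathcal B$ and has Jacobian $R^{-D}$. The function $\varphi$ is convex, even, nonnegative and zero at the origin. Hence, for $\gamma\in A$,

$$\varphi(\Phi(\gamma))\le\tfrac12\varphi(2\gamma_0)+\tfrac1R\varphi(\gamma)+\tfrac1R\varphi(\gamma_1)\le CD+\varphi(\gamma).$$

Changing variables gives $\nu(\mathcal B)\ge R^{-D}e^{-CD}\nu(A)$.

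Under the slab, $\|\beta_j\|_2$ has a gamma law with mean $d/\lambda_1$. Therefore $\int\|U\gamma\|_2\,d\nu\le\sigma\sqrt n+s_0nd/\lambda_1=o(n^3)$. By Markov's inequality, the set $\{\|U\gamma\|_2\le n^3\}$ has $\nu$-mass at least $1/2$. Its diameter is at most $2n^3$, so the second claim follows from the first. $\square$

Set

$$z_n=p^{-cs_0}\,\nu(\mathcal B)\,e^{-D\sqrt{\log n}}.$$

**Lemma A.2** (from prior to posterior). *For every parameter event $A$ and data event $E$,*

$$\mathbb E_0\Pi(A\mid y)\le o(1)+\mathbb P_0(E^c)+\frac1{z_n}\int_A\mathbb P_\eta(E)\,d\Pi.$$

*In particular, $A$ is negligible if $\Pi(A)=o(z_n)$.*

*Proof.* Let $L(\eta)=d\mathbb P_\eta/d\mathbb P_0$ and $Z=\int L\,d\Pi$. By Bayes' formula and Fubini's theorem,

$$\Pi(A\mid y)=\frac1Z\int_AL\,d\Pi,\qquad \mathbb E_0\Big[1_E\int_AL\,d\Pi\Big]=\int_A\mathbb P_\eta(E)\,d\Pi. \tag{A.4}$$

It therefore suffices to show that $\mathbb P_0(Z<z_n)\to0$.

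Let $F=\{p^{-c}\le\kappa\le p^{-2},\ \gamma\in\mathcal B,\ S\subseteq S_0\}$. By (A.1) and (A.2),

$$\Pi(F)\ge(e^{-1}-o(1))(1-2/p)\,p^{-cs_0}\nu(\mathcal B)\ge\tfrac14p^{-cs_0}\nu(\mathcal B).$$

On $F$, Conditions 2–3 and (A.3) give $\|\eta-\eta_0\|_\infty\le B+2$ and $\|\eta-\eta_0\|_2^2\le CD$, because $s_0nd^{-2\alpha}\asymp D$.

With $\theta=\xi(t)$ and $\theta_0=\xi(t_0)$, the mean and variance of $\log(q_{t_0}/q_t)$ under $Q_{t_0}$ are

$$\frac{b(\theta)-b(\theta_0)-b'(\theta_0)(\theta-\theta_0)}{\tau}\qquad\text{and}\qquad\frac{b''(\theta_0)(\theta-\theta_0)^2}{\tau}. \tag{A.5}$$

Both are $O((t-t_0)^2)$ on compact sets, so $\mathbb E_0|\log L|\le CD$ on $F$. Jensen's inequality gives

$$\log\frac{Z}{\Pi(F)}\ge-\int|\log L|\,d\Pi(\cdot\mid F).$$

By Markov's inequality, $\mathbb P_0(Z<z_n)\le CD/(D\sqrt{\log n}-\log4)\to0$. $\square$

**Proof of Theorem 1.**

*Part I: Model size.* By Lemma A.1, there is a fixed integer $K$ with $z_n\ge p^{-Ks_0/2}$. Put $k=Ks_0$ and $G=\{\kappa\le p^{-2},\ |S|\le k\}$. By (A.1) and (A.2),

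$$\Pi(G^c)\le e^{-n}+\binom pk(2p^{-2})^k\le e^{-n}+(2/p)^k=o(z_n).$$

Thus $G^c$ is negligible.

*Part II: Clipped errors.* Let $w(\eta)$ be the vector $\eta-\eta_0$ with each coordinate clipped to $[-1,1]$. Using (A.5) where $|\eta_i-\eta_{0i}|\le1$, and $H^2\le2$ elsewhere, we find a constant $C_H$ with

$$nH_n^2(\eta,\eta_0)\le C_H\|w(\eta)\|_2^2\qquad\text{for all }\eta\in\mathbb R^n. \tag{A.6}$$

Put $T=M_0s_0\log p$. We will show that, for a large constant $M_0$,

$$A=G\cap\{\|w(\eta)\|_2^2>T\}\quad\text{is negligible}. \tag{A.7}$$

The theorem then follows with $M_1=C_HM_0$.

Any $I$ affine inequalities divide an affine space of dimension $m$ into at most $(I+1)^m$ classes, according to which of them hold. This follows by induction: the classes are convex, so each class split by the last inequality meets its boundary hyperplane, and $I^m+I^{m-1}\le(I+1)^m$.

Apply this to each $\mathcal V_J$ with $|J|=k$, using the inequalities $\eta_i-\eta_{0i}>l/n$ for $i\le n$ and integers $|l|\le n$. In total there are at most $p^k(4n^2)^{kd+1}\le p^{Cs_0}$ classes. On each class, every coordinate of $w$ varies by at most $1/n$.

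By (A.3), every predictor arising from $A$ is within $1/n$ of some class. For each class that is approached in this way, choose one such predictor and put its clipped error in a set $\mathcal W$. Then:

* $|\mathcal W|\le p^{Cs_0}$, with $C$ independent of $M_0$;
* $\|u\|_2^2>T$ for every $u\in\mathcal W$;
* at each point of $A$, some $u\in\mathcal W$ satisfies $\|u-w(\eta)\|_\infty\le3/n$.

*Part III: The test.* The laws $Q_t$ are equivalent and nondegenerate. We can therefore fix $y^*$ so that $\psi(t)=Q_t(y>y^*)$ lies in $(0,1)$ for all $t$. The derivative

$$\psi'(t)=\tau^{-1}\xi'(t)\,\mathrm{Cov}_t\big(y,1\{y>y^*\}\big)$$

is positive and continuous. Hence $\psi$ is increasing, and $\psi'\ge\rho$ on $[-B-1,B+1]$ for some $\rho\in(0,1]$. It follows that

$$w_i(\eta)\,\{\psi(\eta_i)-\psi(\eta_{0i})\}\ge\rho\,w_i(\eta)^2\qquad\text{for all }\eta\in\mathbb R^n. \tag{A.8}$$

Define

$$Y_u=\sum_{i=1}^nu_i\big(1\{y_i>y^*\}-\psi(\eta_{0i})\big),\qquad E=\big\{Y_u\le\tfrac12\rho\|u\|_2^2\ \text{ for all }u\in\mathcal W\big\}.$$

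Hoeffding's inequality gives $\mathbb P_0(E^c)\le p^{Cs_0}e^{-\rho^2T/2}$.

At a point of $A$, take $u\in\mathcal W$ with $\|u-w(\eta)\|_\infty\le3/n$. By (A.8),

$$\mathbb E_\eta Y_u\ge\rho\|w(\eta)\|_2^2-3\ge\rho\|u\|_2^2-9\ge\tfrac34\rho\|u\|_2^2.$$

Hoeffding's inequality now gives $\mathbb P_\eta(E)\le e^{-\rho^2T/8}$. By Lemma A.2,

$$\mathbb E_0\Pi(A\mid y)\le o(1)+p^{Cs_0}e^{-\rho^2T/2}+p^{Ks_0/2}e^{-\rho^2T/8}.$$

This tends to zero when $M_0$ is large, which proves (A.7). $\square$

### A.2 Proof of Theorem 2

By the preceding proof, we may restrict attention to $G_1=G\cap\{\|w(\eta)\|_2^2\le T\}$.

*Part I: No active covariate is missed.* On $G_1$, let $\eta_S=\mu1_n+\sum_{j\in S}X_j\beta_j\in\mathcal V_S$. By (A.3) and (A.6),

$$nH_n^2(\eta_S,\eta_0)\le C_H(\sqrt T+1/n)^2\le2M_1n\epsilon_n^2.$$

Since $|S|\le Ks_0$, Condition 4 forces $S\supseteq S_0$.

*Part II: Inactive covariates gain little prior mass.* For $v\in\mathbb R^n$, let $A_v=\{\gamma:\|w(U\gamma+v)\|_2^2\le T\}$. We claim that

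$$\nu(A_v)\le p\,\nu(\mathcal B)\qquad\text{for every }v. \tag{A.9}$$

If $\log p\ge4D\log n$, the right-hand side is at least one by Lemma A.1.

Otherwise $T\lesssim d\log n$, and Condition 5(ii) gives $4T<1/\ell_n$. Take $\gamma,\tilde\gamma\in A_v$ and put $u=U(\gamma-\tilde\gamma)$. The triangle inequality and the definition of leverage give

$$\sum_i\min(u_i^2,1)\le4T,\qquad \|u\|_\infty^2\le\ell_n\|u\|_2^2.$$

If $\|u\|_\infty>1$, the sum would be at least $\|u\|_2^2/\|u\|_\infty^2\ge1/\ell_n$, a contradiction. Hence $\|u\|_\infty\le1$ and $\|u\|_2^2\le4T\lesssim D\log n$. The $N$-diameter of $A_v$ is therefore at most $\log n$. Since $(C\log n)^D=p^{o(1)}$, Lemma A.1 proves (A.9).

*Part III: No inactive covariate is selected.* Condition on $\kappa\le p^{-2}$. The prior probability that $S$ contains an inactive index is at most $2p\kappa$.

Condition further on the inactive coefficients, which fix $v=\sum_{j\notin S_0}X_j\beta_j$. By (A.2), the probability that $S\supseteq S_0$ and $\gamma\in A_v$ is at most $(2\kappa)^{s_0}\nu(A_v)$. Using (A.9), (A.1) and $s_0=O(1)$, we obtain

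$$\frac{\Pi(G_1\cap\{S\supsetneq S_0\})}{z_n}\le\frac{p^2\nu(\mathcal B)}{z_n}\int(2\kappa)^{s_0+1}d\Pi\le Cp^{2-c}e^{D\sqrt{\log n}}=p^{2-c+o(1)}\to0.$$

By Lemma A.2, $G_1\cap\{S\supsetneq S_0\}$ is negligible. Together with Part I, this proves the theorem. $\square$

## B Proof of Proposition 1

This appendix is not needed for Theorems 1 and 2.

*Part I: The hypotheses.* In both cases $p>4^r$, $\log p=o(n)$ and $d\log n=O(\log p)$, because $d^2\log n=o(n)$. Thus (A.1)–(A.4) apply.

A predictor that omits the first covariate takes a common value $t$ on the two members of an ordinary pair. By the triangle inequality,

$$H^2(a,t)+H^2(-a,t)\ge\tfrac12H^2(a,-a)=1-\frac1{\cosh(a/2)}\sim\frac1{8d}.$$

Every such predictor, whatever its model size, therefore has $nH_n^2\ge(1+o(1))\,n/(16d)$. Since $n\epsilon_n^2\sim\log p$, the claims about Condition 4 follow. In case (a), $d\log n=o(\log p)$, so Condition 5(i) holds.

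Below we use the fact that the logistic log-likelihood is 1-Lipschitz in each $\eta_i$.

*Part II: Case (a).* The event $\{\kappa\le p^{-2},\ S=\emptyset,\ |\mu|\le1/n\}$ has prior mass $\gtrsim1/n$, and $\|\eta\|_\infty\le2/n$ on it. Hence $Z\gtrsim L(0)/n$.

Under $\mathbb P_0$, the variable $\log L(0)$ has mean $-(1+o(1))\,n/(8d)$ and variance $O(n/d)$, by (A.5). So $Z\ge p^{-A/8-o(1)}$ with probability tending to one.

On the other hand, $\Pi(1\in S)\le2p^{-c}+e^{-n}\le3p^{-c}$. Since $A<8c$, (A.4) gives $\mathbb E_0\Pi(1\in S\mid y)\to0$.

*Part III: Case (b).* Let $f_0$ be any function of $x_1$ with $\|f_0\|_\infty\le1/2$. On each ordinary pair, its values are $\mu^*\pm a\beta^*$, where $|\mu^*|\le1/2$ and $|\beta^*|\le\sqrt d/2$.

Put $\Lambda=n\sqrt d$. By Stirling's formula,

$$\Psi(0\mid1/n)=\frac{n^{-d}}{2^d\pi^{(d-1)/2}\Gamma((d+1)/2)}=e^{O(d)}\Lambda^{-d}.$$

Consequently,

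$$\Psi(u\mid1/n)\le e^{Cd}\prod_{l=1}^d\frac{e^{-|u_l|/\Lambda}}{2\Lambda}\ \text{ on }\mathbb R^d,\qquad \Psi(u\mid1/n)\ge e^{-Cd}\Lambda^{-d}\ \text{ on }[-5\Lambda,5\Lambda]^d. \tag{B.1}$$

Let $E$ be the event that the mean of the special responses lies in $[1/3,2/3]$ and that at least $k=\lceil r/3\rceil$ special pairs have equal responses. Every success probability lies in $[0.37,0.63]$, so each pair has equal responses with probability above $0.46$. Hoeffding's inequality gives $\mathbb P_0(E)\to1$, uniformly in $f_0$.

We first bound $Z$ from below on $E$. Choose $j\ge2$ whose pattern $u$ equals the vector of special responses. Consider the parameters satisfying:

* $p^{-c}\le\kappa\le p^{-2}$ and $S\subseteq\{1,j\}$;
* $|\mu-\mu^*|\le1/n$ and $|\beta_{1d}-\beta^*|\le1/n$;
* $\beta_{j1}\in[4\Lambda,5\Lambda]$, with all remaining coordinates of $\beta_1$ and $\beta_j$ in $[-\Lambda,\Lambda]$.

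By (A.1), (A.2) and (B.1), they have prior mass at least $p^{-2c}e^{-Cd}$, since $\log n=o(d)$.

At a special observation, these parameters give $(2y_i-1)\eta_i\ge4\Lambda/3-\Lambda-1>0$, so its likelihood is at least $1/2$. At an ordinary observation, $|\eta_i-\eta_{0i}|\le3/n$. Hence $L\ge4^{-r}e^{-3}$, and

$$Z\ge p^{-2c}e^{-Cd}=n^{-d/5-o(d)}\qquad\text{on }E. \tag{B.2}$$

Next we show that the true model makes $E$ very unlikely. On $F=\{\kappa\le p^{-2},\ S=\{1\}\}$, the predictors of the $l$th special pair are within $1/n$ of $\mu\pm\beta_{1l}$. Under $\mathbb P_\eta$, its responses are therefore equal with probability at most

$$\min\{1,\ 2e^{1+|\mu|-|\beta_{1l}|}\}.$$

The integral of this bound over $\beta_{1l}\in\mathbb R$ is at most $C(1+|\mu|)$. Take a union bound over the at most $2^r$ choices of $k$ pairs, and use (A.2) and (B.1). Since $\int(1+|\mu|)^k\,d\Pi\le(C\sqrt k)^k$, we obtain

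$$\int_F\mathbb P_\eta(E)\,d\Pi\le e^{Cd}\left(\frac{\sqrt k}{\Lambda}\right)^k\le n^{-d/3+o(d)}. \tag{B.3}$$

Combining (A.1), (A.4), (B.2) and (B.3),

$$\mathbb E_0\Pi(S=\{1\}\mid y)\le\mathbb P_0(E^c)+n^{d/5+o(d)}\big(e^{-n}+n^{-d/3+o(d)}\big)\to0,$$

uniformly in $f_0$. $\square$
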